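# Minimally Reactive Series-Parallel Realization of an Impedance with a Pole and a Zero of Multiplicity $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the impedance $k(s+z)^n/(s+p)^n$, where $k,z,p>0$, $p\neq z$, and $n\ge2$, is realizable as a series-parallel $RLC$ network with only $n$ reactive elements. The impedance is positive real if and only if $\theta=|z-p|/(z+p)$ is at most $\sin(\pi/2n)$. It is shown that such a realization exists if and only if $\theta\le\theta_n$, where $1/n\le\theta_n<\sin(\pi/2n)$. The lower bound is attained for $n=2,3$, but not for $n=4$. The main result is that $n\theta_n\to\pi/2$. Thus, $n$ reactive elements never suffice on the whole positive-real range, but the fraction of that range on which they suffice tends to one.

## I. Introduction

Wang, Chen, Li, and Chen [1] investigated series-parallel realizations of the case $n=2$ of

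$$Z(s)=k\,\frac{(s+z)^n}{(s+p)^n},\qquad k,z,p>0,\quad p\ne z,\quad n\ge 2. \tag{I.1}$$

In that case, two reactive elements suffice exactly when $1/3\le p/z\le3$ (see [1], [2]), and the seven-element networks in [1] reach further by using four or five. For general $n$, (I.1) is the product of $n$ identical lead or lag factors. This paper asks how far its pole and zero can be separated before more than $n$ reactive elements are needed.

The Bott–Duffin procedure [3] realizes every positive-real function, but may use more reactive elements than the degree. Hughes and Smith [4] proved that this excess can be unavoidable in series-parallel networks. For two reactive elements, the realizable impedances were characterized by Jiang and Smith [2] through the concept of regularity. For three, they were classified by Hughes [5]. Conditions on pole and zero locations that ensure positive realness were studied by Steiglitz and Zemanian [6]. The question above does not appear to have been considered for general $n$.

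The repeated roots cause a particular difficulty. When no reactive element is wasted, subnetworks in series have no common pole, and subnetworks in parallel have no common zero. Since (I.1) has only one pole and one zero, the synthesis must begin by removing a resistor. Near the end of the positive-real range, there is almost no resistance to remove. Nevertheless, for large $n$, a ladder that barely changes the impedance on the imaginary axis can create new poles with exactly prescribed, very large residues. The required decomposition then becomes possible.

The lower bounds below concern series-parallel networks only. The exact threshold for an individual $n\ge4$ and its rate of convergence are not determined.

## II. Preliminaries of Passive Network Synthesis

All networks are two-terminal series-parallel networks of resistors, inductors, and capacitors. The following facts are standard [5], [7].

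- The number of reactive elements is at least the degree of the impedance.
- Duality, frequency inversion, and positive scalings of impedance or frequency preserve the numbers of resistors and of reactive elements.
- A positive-real function of degree one is realizable with one reactive element and at most two resistors.

Let $\mathcal M_\kappa$ be the set of functions $f$ realizable with $\deg f$ reactive elements and at most $\deg f+\kappa$ resistors, and let $\mathcal M=\bigcup_\kappa\mathcal M_\kappa$. Each $\mathcal M_\kappa$ is closed under taking reciprocals. If $f$ and $g$ have no common pole on the Riemann sphere, then

$$f\in\mathcal M_\kappa,\quad g\in\mathcal M_{\kappa'}\quad\Longrightarrow\quad f+g\in\mathcal M_{\kappa+\kappa'}. \tag{II.1}$$

A positive-real function $f$ is *regular* [2] if the least value of $\Re f(\mathrm i\omega)$ or of $\Re(1/f(\mathrm i\omega))$ occurs at $\omega=0$ or $\omega=\infty$.

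By duality and scaling, (I.1) can be normalized to

$$U=(1+\theta w)^n,\qquad w=\frac{1-s}{1+s},\qquad \theta=\frac{|z-p|}{z+p}. \tag{II.2}$$

The right half-plane corresponds to $|w|<1$. Therefore, (I.1) is positive real if and only if $\theta\le\sin(\pi/2n)$.

## III. Realizability as Series-Parallel Networks with $n$ Reactive Elements

**Theorem III.1.** *The impedance (I.1) is regular if and only if $\theta\le1/n$. In this case, it is realizable with $n$ reactive elements and at most $n+1$ resistors. If $\theta=1/n$, then $n$ resistors suffice.*

*Proof.* Assume that $k=1$ and $z>p$, and let $y=1/\theta+2s/(z-p)$. Then

$$\frac{Z+1}{Z-1}=\frac{(y+1)^n+(y-1)^n}{(y+1)^n-(y-1)^n}.$$

The right side is a quotient of the even and odd parts of the Hurwitz polynomial $(y+1)^n$. It therefore equals $y/n+X(y)$, where $X$ is a reactance function of degree $n-1$ and $X(\infty)=0$. Hence

$$\frac{2}{Z-1}=\Big(\frac1{n\theta}-1\Big)+\frac{2s}{n(z-p)}+X(y). \tag{III.1}$$

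*Sufficiency.* Realize $X$ in Foster form in the variable $y$. Substituting for $y$ attaches one resistor to each of the $n-1$ elements, as in the classical method of uniform dissipation [7]. If $\theta\le1/n$, then (III.1) gives the stated realization. Moreover, $Z-1$ is positive real and vanishes at infinity, so $Z$ is regular.

*Necessity.* If $\theta>1/n$, then (III.1) gives $\Re Z(\mathrm i\omega)<1=Z(\infty)<Z(0)$ for large $\omega$. Since $1/Z(s)$ is a positive multiple of $Z(zp/s)$, the real part of $1/Z$ is not least at $0$ or $\infty$ either. ∎

**Theorem III.2.** *For each $n\ge2$, there are numbers $1/n\le\theta_n\le\theta_n'<\sin(\pi/2n)$ with the following properties.*

1. *The impedance (I.1) belongs to $\mathcal M$ if and only if $\theta\le\theta_n$.*
2. *If $\theta>\theta_n'$, then every series-parallel realization contains at least $n+3$ reactive elements.*

*Proof.* Let $\Theta_m$ be the set of $\theta\in(0,1)$ for which at most $m$ reactive elements suffice. For $0<\tau<1$, the substitution $w\mapsto\tau w$ turns the impedance of each reactive element into a positive-real function of degree one. Hence $\theta\in\Theta_m$ implies $\tau\theta\in\Theta_m$.

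Next, $\Theta_m$ is closed in $(0,1)$. Indeed, successive series and parallel connections with resistors transform an impedance $F$ into

$$\frac{aF+b}{cF+d}=\frac bd+\frac1{cd+d^2/F}, \tag{III.2}$$

where $a,d>0$, $b,c\ge0$, and $ad-bc=1$ (cf. [5, Lemma 17]). After rescaling $F$, two resistors therefore replace any such succession. By induction, $4m-2$ resistors suffice in total. Along a convergent sequence in $\Theta_m$, one may thus assume that the configuration is fixed and that the element values converge in $[0,\infty]$. For real $s>0$, series and parallel connections are continuous operations on $[0,\infty]$. The limit is consequently realized by the same configuration, with some elements possibly opened or shorted.

By Theorem III.1, it remains to show that $\sin(\pi/2n)\notin\Theta_{n+2}$. One can then take $\theta_n=\max\Theta_n$ and $\theta_n'=\max\Theta_{n+2}$.

The following observation is of the type used in [4]. Let $F$ be positive real, without poles or zeros on $\mathrm i\mathbb R\cup\{\infty\}$, and let $\Re F(\mathrm i\omega_0)=0$ for some $\omega_0>0$. The outermost connection of a realization expresses $F$ or $1/F$ as $F_1+F_2$. Each $F_l$ has no pole on $\mathrm i\mathbb R\cup\{\infty\}$, and its real part vanishes at $\omega_0$ but not identically. For degree at most one, the real part has numerator $c_0+c_1\omega^2$ with $c_0,c_1\ge0$. Hence $\deg F_l\ge2$, and the realization has at least four reactive elements.

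For $\theta=\sin(\pi/2n)$, this observation applies to $Z$ with $\omega_0=\sqrt{zp}$. By duality, assume that $Z=Z_1+Z_2$, where $Z_1$ has a pole of order at least $n$ at $-p$. Every pole of $Z_2$ other than $-p$ is also a pole of $Z_1$. If there are at most $n+2$ reactive elements, then $Z_2$ must have degree two, have denominator $(s+p)^2$, and be realized with two reactive elements. Consequently,

$$\Re Z_2(\mathrm i\omega)=\frac{c(\omega^2-\omega_0^2)^2}{(\omega^2+p^2)^2},\qquad c>0.$$

By the observation, $Z_2$ has a zero on $\mathrm i\mathbb R\cup\{\infty\}$, which can only be $\pm\mathrm i\omega_0$. Thus $Z_2=c(s^2+\omega_0^2)/(s+p)^2$, whose real part has numerator $c(\omega_0^2-\omega^2)(p^2-\omega^2)$. This implies $\omega_0=p$, which contradicts $z\ne p$. ∎

**Theorem III.3.** *One has $\theta_2=1/2$, $\theta_3=1/3$, and $\theta_4\ge17/67>1/4$.*

The first value is known, and the second falls within the scope of the classification in [5]. A direct argument gives both.

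*Proof.* Let $n\in\{2,3\}$ and $Z\in\mathcal M$. By duality, assume that the outermost connection joining two subnetworks that both contain reactive elements is parallel. By (III.2), $1/(Z-R)=Y_1+Y_2$, where $R\ge0$ and $Y_1,Y_2$ are nonconstant positive-real functions without a common pole. Since $1/Z$ has only one pole, $R>0$.

Write $Z=Rv^n$, where $v$ has degree one and maps $[0,\infty]$ onto $[v_0,v_1]$. Then $v_0\ge1$ and $v_1/v_0=(1+\theta)/(1-\theta)$. Moreover,

$$\frac n{v^n-1}=\frac1{v-1}-h(v),$$

where $h=1/(v+1)$ for $n=2$ and $h=(v+2)/(v^2+v+1)$ for $n=3$. Up to a positive factor, the two summands must be $1/(v-1)-c$ and $c-h(v)$ for some real $c$. Both are nonnegative for $s>0$, so $v_1\le1+1/h(v_0)$. This gives $v_1\le3v_0$ for $n=2$ and $v_1\le2v_0$ for $n=3$, that is, $\theta\le1/n$.

For $n=4$, let $\eta=42/25$, $r=(\eta^2-1)/2$, and $V=(s+\eta)^2/(s+1)^2$. Then $Z=V^2$ has $\theta=17/67$, and $2r(1+r)/(Z-r^2)=Y_1+Y_2$, where

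$$Y_1=\frac{\eta^2-V}{V-r}=\frac{(\eta-1)\,s\,((\eta+1)s+2\eta)}{(1-r)s^2+2(\eta-r)s+\eta^2-r},$$

$$Y_2=\frac{V-1}{V+r}=\frac{(\eta-1)(2s+\eta+1)}{(1+r)s^2+2(\eta+r)s+\eta^2+r}.$$

Both denominators have positive coefficients. The real parts are nonnegative on the imaginary axis because

$$(\eta+1)(\eta^2-r)<5.13<4\eta(\eta-r),\qquad (\eta+1)(1+r)<4(\eta+r).$$

Each $1/Y_l$ has a pole at $0$ or $\infty$, whose removal leaves a positive-real function of degree one. Hence $Z\in\mathcal M$. ∎

The fraction of the positive-real range covered by Theorem III.1 tends to $2/\pi$. The main result shows that, for large $n$, almost all of the remaining range is covered as well.

**Theorem III.4.** *For every $t_0<\pi/2$, there are integers $n_0$ and $\kappa$, depending only on $t_0$, such that (I.1) is realizable as a series-parallel network with exactly $n$ reactive elements and at most $n+\kappa$ resistors whenever $n\ge n_0$ and $\theta\le t_0/n$. Consequently,*

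$$\lim_{n\to\infty}n\theta_n=\frac\pi2 .$$

The proof occupies Sections IV–VI.

## IV. Some Basic Lemmas

From now on, functions are regarded as functions of $w$ unless otherwise indicated, and $\lambda=1/w$. The region $|w|\ge5$ includes $w=\infty$.

**Lemma IV.1.** *There is an absolute constant $K_0>0$ with the following property. Let $h$ be real-rational, with either one simple real pole or one conjugate pair of simple poles, lying in $|w|\ge5$. Let $r$ be its residue with respect to $\lambda$ at one of the poles. Then $h$ differs by a real constant from a function $g\in\mathcal M_0$ with $g|_{w=0}\le K_0|r|$.*

*Proof.* The poles satisfy $|s+1|\le1/2$, and the residues with respect to $s$ are $O(|r|)$. It suffices to find $g\in\mathcal M_0$ that is $O(|r|)$ uniformly for real $s>0$. For a real pole $s=-\sigma$, take $g=a/(s+\sigma)$ or $g=as/(s+\sigma)$ with $a>0$, according to the sign of the residue.

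For a conjugate pair, a bounded frequency scaling gives

$$g=c+\frac{As+B}{s^2+2\zeta s+1},\qquad \frac{\sqrt3}2\le\zeta<1,\qquad |A|+|B|=O(|r|),$$

where $c$ is to be chosen. Frequency inversion replaces $(A,B)$ by $(A-2\zeta B,-B)$, so one may assume that $B\ge0$.

If $B\le2\zeta A$, take $c=0$. Then $A>0$ and

$$\frac1g=\frac sA+\frac{(2\zeta-B/A)s+1}{As+B},$$

so $g\in\mathcal M_0$.

If $B>2\zeta A$, take

$$c=\frac{A^2-2\zeta AB+B^2}{(4\zeta^2-1)B-2\zeta A}.$$

The denominator is at least $B+(B-2\zeta A)\ge(|A|+B)/2$, so $0<c\le2(|A|+B)$. Let $d=c+B>0$ and $a=2\zeta B-A>0$. The choice of $c$ gives $a(2\zeta c+A)=Bd$, and hence

$$\Big(\frac1g-\frac1d\Big)^{-1}=\frac{d^2}{as}+\frac{cds}{Bs+a}.$$

Again, $g\in\mathcal M_0$. ∎

Let $f$ be nonconstant and real-rational, and let $R\neq f(0)$ be real and not a critical value of $f$. The solutions of $f=R$ on the Riemann sphere are called *$R$-points*. Define

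$$\Sigma(f,R)=\sum_{f=R}\Big|\frac{df}{d\lambda}\Big|^{-1}.$$

The term belonging to a finite $R$-point $w$ is $|w^2f'(w)|^{-1}$.

**Lemma IV.2.** *Suppose that $0\le R<f(0)<\infty$, that all $R$-points lie in $|w|\ge5$, and that $K_0\Sigma(f,R)\le1/(f(0)-R)$. Then $f\in\mathcal M_2$.*

*Proof.* Apply Lemma IV.1 to the real partial fractions of $1/(f-R)$. This expresses $1/(f-R)$ as a constant plus members of $\mathcal M_0$ without common poles. Evaluation at $w=0$ shows that the constant is nonnegative. The result follows from (II.1). ∎

**Lemma IV.3.** *Let $\deg f\le d$, and let $\Sigma_\Delta(f,R)$ be the part of $\Sigma(f,R)$ contributed by a disc $\Delta$ of radius $\varrho$ in the $\lambda$-plane. Then $\int_{\mathbb R}\Sigma_\Delta(f,R)\,dR\le8d\varrho$.*

*Proof.* This is the usual Cauchy–Crofton estimate. The integral is the length of $f^{-1}(\mathbb R)\cap\Delta$, which lies on a real algebraic curve of degree at most $2d$. Almost every horizontal or vertical line meets this curve at most $2d$ times. Thus, each of $\int|d\,\Re\lambda|$ and $\int|d\,\Im\lambda|$ is at most $4d\varrho$. ∎

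Call a real-rational function $f$ *robust* if the following holds. Whenever real-rational functions $f_n$ of bounded degree converge to $f$ in the spherical metric, locally uniformly in the finite $w$-plane, there is a $\kappa$ such that $f_n\in\mathcal M_\kappa$ for all large $n$. The reciprocal of a robust function is clearly robust.

**Lemma IV.4.** *Positive constants are robust. If $c>0$, $0<|\tau|<1$, and $f$ is robust and finite at $w=-1/\tau$, then $f+c(1-\tau w)/(1+\tau w)$ is robust.*

*Proof.* By scaling, it suffices for the first assertion to consider nonconstant $f_n\to1$ of degree at most $d$. Let $\rho=\max\{5,24dK_0\}$. For large $n$, one has $|f_n-1|<1/2$ on $|w|\le\rho$. By Lemma IV.3, some noncritical $R\in[0,1/2]$ satisfies $\Sigma(f_n,R)\le16d/\rho$. Lemma IV.2 gives $f_n\in\mathcal M_2$.

For the second assertion, let $F_n$ have bounded degree and converge to the stated sum. For large $n$, it has exactly one pole near $-1/\tau$. This pole is simple and real, and its position and residue converge. Hence there are $c_n\to c$ and $\tau_n\to\tau$ such that subtracting the positive-real function $c_n(1-\tau_nw)/(1+\tau_nw)$ removes it. The difference converges to $f$, including near $-1/\tau$ by the maximum principle. The result follows from (II.1). ∎

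Part 1 of the next lemma combines Miyata's splitting of the real part [8] with the Bernstein polynomial basis.

**Lemma IV.5.** *Let $1\le t<\pi/2$. There is a $\delta\in(0,1)$ such that, for every $\rho>0$ and all sufficiently large $N$, the functions*

$$Q(w)=\sum_{l=0}^N\frac{(tw)^l}{l!}-\delta,\qquad f(w)=e^{tw}-Q(w)$$

*have the following properties.*

1. *$Q=P_0+\dots+P_N$, where each $P_j$ is a robust polynomial of degree exactly $N$.*
2. *$|f-\delta|<\delta/4$ on $|w|\le\rho$.*
3. *$|f'(w)|\ge\delta/4$ at every $w\in\mathbb C$ with $f(w)\in[0,\delta/2]$.*

*Proof.* Choose $\tau\in(0,1)$ with $t/\tau<\pi/2$, and let $2\delta=\min_{|w|\le1/\tau}\Re e^{tw}>0$. Property 2 is immediate.

To prove Property 1, put $x=\sin^2(\phi/2)$. Then $\cos l\phi=T_l(1-2x)$, where $T_l$ is the Chebyshev polynomial. The absolute values of its coefficients in $x$ sum to $T_l(3)\le6^l$. In the basis $\binom Nj x^j(1-x)^{N-j}$, the $j$th coefficient of $x^h$ is $\binom jh/\binom Nh\in[0,1]$. For fixed $h$, this differs from $(j/N)^h$ by $o(1)$, uniformly in $j$.

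Since $\sum_l(6t/\tau)^l/l!$ converges, the $j$th coefficient of $\Re Q(e^{\mathrm i\phi}/\tau)$ in this basis differs by $o(1)$, uniformly in $j$, from the value of $\Re\exp(te^{\mathrm i\phi}/\tau)-\delta$ at $x=j/N$. That value is at least $\delta$, so all the coefficients are positive for large $N$. Therefore,

$$Q(w)=\sum_{j=0}^NH_j(\tau w),$$

where $H_j$ is a real polynomial of degree $N$ whose real part on the unit circle is a positive multiple of $x^j(1-x)^{N-j}=\omega^{2j}/(1+\omega^2)^N$.

As a function of $s$, each $H_j$ is thus a positive-real function $H=a/b$, with $a,b$ coprime, for which $a(s)b(-s)+a(-s)b(s)$ is a nonzero monomial. If such an $H$ has positive degree $d$, then it has a pole or zero at $s=0$ or $s=\infty$. Otherwise, both the constant coefficient and the coefficient of $s^{2d}$ would be nonzero. Hence $H$ or $1/H$ equals $cs^{\pm1}+\widetilde H$, where $c>0$ and $\widetilde H$ is finite at the removed pole. The function $\widetilde H$ has degree $d-1$ and is of the same type, since the removal does not change the even part. Substitute $(1-\tau w)/(1+\tau w)$ for $s$. Induction and Lemma IV.4 show that $P_j(w)=H_j(\tau w)$ is robust.

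To prove Property 3, let $v=tw$ and $T=\sum_{l>N}v^l/l!$. Then $f'=t(T+v^N/N!)$, and $\delta/2\le|T|\le\delta$ at the points in question. If $|v|\le2N/5$, then $|T|\le\frac23|v|^N/N!$, so $|f'|\ge|T|/2\ge\delta/4$. If $|v|>2N/5$, then $|v|^N/N!>2\delta$ for large $N$, by Stirling's formula and $2e/5>1$. In this case, $|f'|\ge\delta$. ∎

## V. Lemmas on Ladder Extraction for the Proof of Theorem III.4

Let $n\to\infty$ along a sequence with $n\theta\to t>0$, and put

$$\varepsilon=n^{-1/2},\qquad \xi=\frac{\theta w}{2+\theta w},\qquad\text{so that}\qquad U=\Big(\frac{1+\xi}{1-\xi}\Big)^n .$$

In this section, limits, derivatives, and residues refer to the variable $\xi$ unless otherwise stated.

A *series removal* replaces $F$ by $F-\varepsilon g_n$. A *parallel removal* replaces $1/F$ by $1/F-\varepsilon g_n$. Two kinds of $g_n$ are allowed.

1. The $g_n$ are positive constants with a positive limit.
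2. $g_n=\varepsilon+h_n(\xi)-h_n(0)$, where $\varepsilon h_n$ is the sum of the principal parts of $F$ (resp. $1/F$) at a conjugate pair of simple poles. The upper pole tends to $\mathrm iy$ with $y>0$, and the residue of $h_n$ there tends to some $\gamma\neq0$.

For the second kind, $g_n$ tends to

$$\varphi_{y,\gamma}(\xi)=\frac{2\xi\,(\Re\gamma+\xi\,\Im\gamma/y)}{\xi^2+y^2}.$$

Let $F_n$ be obtained from $U$ by a list of removals whose length and types do not depend on $n$. Denote by $\alpha$ and $\beta$ the sums of the limits of the $g_n$ over the series and the parallel removals, respectively. Multiplying the triangular matrices of the removals gives

$$F_n=\frac{AU+B}{CU+D},\qquad AD-BC=1,\qquad
\begin{pmatrix}A&B\\C&D\end{pmatrix}=I-\varepsilon\begin{pmatrix}0&\alpha\\ \beta&0\end{pmatrix}+o(\varepsilon). \tag{V.1}$$

The estimate is locally uniform on the $\xi$-sphere away from the poles of the limits of the $g_n$.

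**Lemma V.1.** *If $F_n\in\mathcal M_\kappa$ for all large $n$, then there is a $\kappa'$ such that $U\in\mathcal M_{\kappa'}$ for all large $n$.*

*Proof.* For bounded $w$, one has $\xi=O(1/n)$. Thus, for a removal of the second kind, $g_n/\varepsilon\to1$ locally uniformly in $w$. By Lemma IV.4, $\varepsilon g_n$ eventually belongs to a fixed $\mathcal M_{\kappa''}$. No removed function shares a pole with the remainder that it leaves. Hence (II.1) allows the removals to be undone in reverse order. ∎

**Lemma V.2.** *Suppose that $y>0$ and that $\mathrm iy$ is not a pole of any limit in the list.*

1. *If $\beta(\mathrm iy)\ne0$, then the list can be extended by a series removal with limit $\varphi_{y,\gamma}$, where $\gamma=-(1+y^2)/(2\beta(\mathrm iy))$.*
2. *If $\alpha(\mathrm iy)\ne0$, then it can be extended by a parallel removal with limit $\varphi_{y,\gamma}$, where $\gamma=(1+y^2)/(2\alpha(\mathrm iy))$.*

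*If the earlier $g_n$ depend continuously on a parameter and converge uniformly near a given parameter value, then so does the new $g_n$, on a neighborhood independent of $n$.*

*Proof.* On a small closed disc centered at $\mathrm iy$, the functions $-\varepsilon D/C$ converge to $1/\beta$ and have uniformly bounded analytic logarithms $L_n$. The function $\Lambda(\xi)=\log((1+\xi)/(1-\xi))$ is univalent there, with $\Lambda(\mathrm iy)=2\mathrm i\arctan y$. Choose integers $k_n$ with $\pi k_n/n\to\arctan y$. By Rouché's theorem, for large $n$ the equation

$$\Lambda(\xi)=\frac{2\pi\mathrm ik_n+\log(1/\varepsilon)+L_n(\xi)}{n}$$

has exactly one root in the disc. This root is simple and tends to $\mathrm iy$.

At the root, $CU+D=0$ and $AU+B=-1/C$. Also, $(CU+D)'=-2nD/(1-\xi^2)+O(1)$. Since $1/(n\varepsilon)=\varepsilon$, the residue of $F_n$ is

$$\frac{1-\xi^2}{2nC}\,(1+o(1))=-\varepsilon\,\frac{1+y^2}{2\beta(\mathrm iy)}\,(1+o(1)).$$

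This proves the first assertion. For the second, solve $U=-B/A$ in the same way. At the resulting root, $CU+D=1/A$, and the residue of $1/F_n$ is

$$-\frac{1-\xi^2}{2nB}\,(1+o(1))=\varepsilon\,\frac{1+y^2}{2\alpha(\mathrm iy)}\,(1+o(1)).$$

For nearby parameter values, the same disc, integers $k_n$, and branch of the logarithm can be used. The estimates are then uniform, and the unique simple root depends continuously on the parameter. ∎

**Lemma V.3.** *Let $m\ge1$ and $x_l=6m+l$ for $l=1,\dots,m$. Let $r_{l,n}$ be real numbers with $\varepsilon|r_{l,n}|\to\infty$. There is a list of removals with $\beta(0)>0$ such that, for all large $n$, the function $F_n$ has a simple pole at each $\xi=x_l$ with residue exactly $r_{l,n}$.*

*Proof.* First, remove the constant $g_n=1$ in series. Then apply Lemma V.2 in parallel at $y=1$ and in series at $y=2$. The two values of $\gamma$ are $1$ and $-15\mathrm i/8$. The resulting sums are

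$$\beta_0=\frac{2\xi}{\xi^2+1},\qquad \alpha_0=1-\frac{15\,\xi^2}{8(\xi^2+4)}.$$

The purpose of these three removals is to make $\alpha_0(\mathrm iy)$ negative for $y>2$.

Let $E_0$ and $E_1$ be the even and odd parts of the Hurwitz polynomial $E(\xi)=\prod_l(\xi+x_l)^4$. Foster's expansion gives

$$\frac{E_1}{E_0}=\sum_{j=1}^{2m}\nu_j\psi_j,\qquad \psi_j=\frac{\xi}{\xi^2+y_j^2},\qquad \nu_j>0,\qquad y_1>\dots>y_{2m}>0 .$$

For $0\le y\le2$, one has $0\le\arg E(\mathrm iy)\le4/3<\pi/2$. Hence all $y_j>2$, and the numbers $a_j=-\alpha_0(\mathrm iy_j)$ satisfy $0<a_1<\dots<a_{2m}$.

Write $J\psi=(\psi(x_l),\psi'(x_l))_{l=1}^m\in\mathbb R^{2m}$. The vectors $J\psi_j$ form a basis. Indeed, a nontrivial combination of the $\psi_j$ has numerator $\xi q(\xi^2)$ with $q\ne0$ and $\deg q\le2m-1$, so it cannot have $m$ positive double zeros. Since $1-E_1/E_0=E(-\xi)/E_0$ vanishes to fourth order at each $x_l$, one has $J1=\sum_j\nu_jJ\psi_j$. Write also $J\beta_0=\sum_j\sigma_jJ\psi_j$.

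Take $b>0$ and parameters $0=c_0<c_1<\dots<c_{2m}$ with $c_j\ne a_j$. For $j=1,\dots,2m$ in turn, remove the constant $c_j-c_{j-1}$ in series, and then apply Lemma V.2 in parallel at $y_j$. At that moment, $\alpha(\mathrm iy_j)=c_j-a_j$. Finally, remove the constant $b$ in parallel. This gives

$$\beta=\beta_0+b+\sum_j\frac{1+y_j^2}{c_j-a_j}\,\psi_j,\qquad
\Psi(c):=J\beta=\sum_j\Big(\sigma_j+b\nu_j+\frac{1+y_j^2}{c_j-a_j}\Big)J\psi_j .$$

In particular, $\beta(0)=b>0$. Fix $b$ so large that the numbers

$$c_j^*=a_j-\frac{1+y_j^2}{\sigma_j+b\nu_j}$$

are well defined, positive, and strictly increasing. Then $\Psi(c^*)=0$, and $\Psi$ is a local diffeomorphism at $c^*$.

Near each $x_l$, the function $1/U$ tends to zero exponentially in $n$. By (V.1),

$$-\frac1{\varepsilon F_n}=-\frac{C+D/U}{\varepsilon(A+B/U)}\longrightarrow\beta,$$

uniformly for $\xi$ near $x_l$ and $c$ near $c^*$. Thus, the continuous maps $\Psi_n(c)=J(-1/(\varepsilon F_n))$ converge uniformly to $\Psi$ near $c^*$.

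Let $v_n=(0,-1/(\varepsilon r_{l,n}))_{l=1}^m$, so that $v_n\to0$. On a small closed ball centered at $0$, the maps

$$v\longmapsto v-\Psi_n(\Psi^{-1}(v))+v_n$$

converge uniformly to zero. By Brouwer's theorem, they have fixed points for large $n$, and these tend to zero. Hence there are $c^{(n)}\to c^*$ with $\Psi_n(c^{(n)})=v_n$. With these parameters, $1/F_n$ has value $0$ and derivative $1/r_{l,n}$ at $x_l$. ∎

## VI. Complete Proof of Theorem III.4

By Theorem III.1 and a subsequence argument, it suffices to prove the following statement. If $n\to\infty$ along a sequence with $n\theta\to t\in[1,\pi/2)$, then $U$ belongs to a fixed $\mathcal M_\kappa$ for all large $n$. One may assume that $n\theta\le2$.

Take $\delta$ from Lemma IV.5, and choose $\rho\ge5$ such that

$$\frac{\log(12/\delta)}{\rho^2}+\frac{24}{\rho}\le\frac1{20K_0}. \tag{VI.1}$$

Fix an odd $N\ge3$ for which Lemma IV.5 holds, and let $Q$, $f$, and $P_j$ be as in that lemma.

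### A. Splitting off the polynomials

Put $m=N(N+1)$ and $\chi=\theta w=2\xi/(1-\xi)$. Let $\chi_l$ correspond to the point $\xi=x_l$ of Lemma V.3. Partition $\{1,\dots,m\}$ into sets $S_0,\dots,S_N$ of size $N$, and define

$$\Pi_j(\chi)=\prod_{l\in S_j}\Big(1-\frac{\chi}{\chi_l}\Big),\qquad P_{j,n}(w)=\frac{P_j(w)}{\Pi_j(\theta w)},\qquad Q_n=\sum_{j=0}^NP_{j,n}.$$

Each $P_{j,n}$ has bounded degree and converges locally uniformly in $w$ to the robust function $P_j$. Hence it eventually belongs to a fixed $\mathcal M_\kappa$. It is finite at $w=\infty$. For large $n$, its poles are simple and lie at $\xi=x_l$, $l\in S_j$, and their residues with respect to $\xi$ have exact order $n^N$.

Apply Lemma V.3 with these residues, and set $f_n=F_n-Q_n$. No two summands in

$$F_n=P_{0,n}+\dots+P_{N,n}+f_n$$

have a common pole. By (II.1) and Lemma V.1, it remains to prove that $f_n\in\mathcal M_2$ for large $n$.

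Note that $\deg f_n\le n$. Since $U\to e^{tw}$, (V.1) shows that $f_n\to f$ locally uniformly in $w$. In particular, $f_n(0)\to\delta$. For large $n$ and every $R\in[0,\delta/2]$, all $R$-points of $f_n$ lie in $|w|>\rho$. By Lemma IV.2, it therefore suffices to find noncritical values $R_n\in[0,\delta/2]$ with

$$\Sigma(f_n,R_n)\le\frac1{2K_0\delta}+o(1). \tag{VI.2}$$

### B. The exceptional points

Let $d_j$ be the leading coefficient of $P_j$, and let $G(\chi)=\sum_jd_j/\Pi_j(\chi)$. Then $G(0)=t^N/N!>0$. Regard $\beta$ as a function of $\chi$. Let $\mathcal X$ be the finite subset of the $\chi$-sphere consisting of $-1$, $\infty$, the $\chi_l$, the poles of the limits of the $g_n$, and the zeros of $\beta$ and $G$. Then $0\notin\mathcal X$.

Put $\eta=1/(128K_0|\mathcal X|)$. Call a point *exceptional* if $|1/\chi-1/\widetilde\chi|<\eta$ for some $\widetilde\chi\in\mathcal X$. In the $\lambda$-plane, the exceptional points form a union of $|\mathcal X|$ discs of radius $\eta\theta$. By Lemma IV.3, their contribution to $\Sigma(f_n,R)$ has integral at most $16\eta|\mathcal X|$. Choose a noncritical $R_n\in[0,\delta/2]$ for which this contribution is at most

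$$\frac{32\eta|\mathcal X|}{\delta}=\frac1{4K_0\delta}. \tag{VI.3}$$

### C. The derivative at the other points

It will be shown that, for large $n$,

$$|f_n'(w)|\ge\delta/5\quad\text{at every nonexceptional $R_n$-point.} \tag{VI.4}$$

Suppose that this fails along a subsequence, at points $w=w_n$. By Lemma IV.5(3) and locally uniform convergence, $w_n\to\infty$. After passing to a further subsequence, $\theta w_n\to\chi_*\notin\mathcal X$. At $w_n$, let $q=R_n+Q_n=F_n$. Then

$$q=w^N\big(G(\chi_*)+o(1)\big)\to\infty,\qquad
\frac{Q_n'}{q}=\frac{N+\chi_*G'(\chi_*)/G(\chi_*)+o(1)}{w}. \tag{VI.5}$$

Here $G'$ is the derivative in $\chi$. All other primes in this section refer to $w$.

Let $X=A-Cq$. From (V.1), $UX=Dq-B$ and $X(CU+D)=1$. Differentiating $F_n$ therefore gives

$$F_n'=\frac{U'}{U}\,X(Dq-B)+(A'-qC')(Dq-B)+X(B'-qD').$$

One has $U'/U\to t/(1+\chi_*)\ne0$. By (V.1) and Cauchy's estimates, $A',B',C',D'$ are $O(\varepsilon/n)$. Since $\beta(\chi_*)\neq0$, one also has $\varepsilon|q|=O(|Cq|)=O(1+|X|)$. Consequently,

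$$\frac{f_n'}{q}=\Big(\frac t{1+\chi_*}+o(1)\Big)X-\frac{Q_n'}{q}+O\Big(\frac1n\Big). \tag{VI.6}$$

The left side tends to zero, so $X\to0$. Hence $Cq\to1$, that is,

$$-\varepsilon\,\beta(\chi_*)G(\chi_*)\,w^N\to1 .$$

It follows that $|w|$ has exact order $n^{1/(2N)}$, and so $\chi_*=0$. Since $\beta(0)G(0)>0$, one obtains $(w/|w|)^N\to-1$. As $N$ is odd, $|\Re w|/|w|$ is bounded away from zero.

On the other hand, $U=(Dq-B)/X\to\infty$, and $\log|U|=t\,\Re w+o(|w|)$. Therefore, $\Re w>0$ and $|U|$ grows exponentially in $|w|$. This gives $X=(Dq-B)/U=o(1/|w|)$. Since also $1/n=o(1/|w|)$, (VI.5) and (VI.6) yield

$$f_n'=-\big(NG(0)+o(1)\big)w^{N-1}\to\infty .$$

This contradiction proves (VI.4).

### D. Counting the other points

Now let $q$ denote the function $R_n+Q_n$. For a sufficiently small fixed $\eta_0>0$ and large $n$, the function

$$\Phi_n=(A-Cq)U+B-Dq=(CU+D)(f_n-R_n)$$

is analytic on $|\theta w|\le\eta_0$ and vanishes at every $R_n$-point there. On this disc, $|U|\le e^{2|w|}$, $|Q|\le e^{2|w|}$, and $Q_n-Q=O(\theta(1+|w|)^{N+1})$. Hence, for large $n$,

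$$|q|\le2e^{2|w|},\qquad |\Phi_n|\le4e^{4|w|},\qquad |\Phi_n(0)|\ge\delta/3 .$$

By Jensen's formula on the circle of radius $3r$, the number of $R_n$-points in $|w|\le r$ is at most $\log(12/\delta)+12r$, provided that $r\le\eta_0/(3\theta)$. Beyond that radius there are at most $n$ such points. By (VI.1), the finite $R_n$-points thus satisfy

$$\sum|w|^{-2}\le2\int_\rho^\infty\frac{\log(12/\delta)+12r}{r^3}\,dr+\frac{9n\theta^2}{\eta_0^2}\le\frac1{20K_0}+o(1).$$

By (VI.4), the nonexceptional points contribute at most $1/(4K_0\delta)+o(1)$ to $\Sigma(f_n,R_n)$. Together with (VI.3), this proves (VI.2), and hence the realizability assertion of the theorem.

Since $t_0<\pi/2$ is arbitrary, $\liminf n\theta_n\ge\pi/2$. Theorem III.2 gives $n\theta_n<n\sin(\pi/2n)<\pi/2$. Therefore, $n\theta_n\to\pi/2$. ∎
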